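# Multi-play Bandits with Scarce Shareable Capacities under Few Load Reversals: The Price of a Tight Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how often the load on an arm must change direction while its capacity is being learned. We work in the capacity-scarce model of Li, Xie and Lian (2025), with $K$ arms, $N$ plays, noise level $\sigma$ and horizon $T$, and allow each arm $p$ monotone sweeps. For every fixed $K\ge3$ and $p\ge 2$, we determine the minimax regret up to logarithmic factors. Two sweeps give $\sigma\sqrt{NT}$, and $p\ge3$ sweeps give $\sigma\sqrt T\,N^{1/(3\cdot2^{p-2}-2)}$. If half of the plays are spare, the rate improves to $\sigma\sqrt T\,N^{1/(2^p-2)}$. Competition for plays therefore has a polynomial cost, even though the budget suffices to fill every arm. One algorithm, a descending-price auction named DA-Cap, attains both rates.

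**Keywords:** multi-play bandits, shareable arms, load reversals, minimax regret

## 1. Introduction

In bandits with shareable arms, the utility of an arm grows linearly with its load until an unknown capacity is reached. The capacity is learned by comparing individual explorations (IEs), where the load is below capacity, with united explorations (UEs), where it is above. The PC-CapUL algorithm of Li, Xie and Lian (2025) never gives an arm two UEs in a row, so its loads oscillate throughout learning. On an inference server or an edge node, each oscillation moves work onto the machine and then evicts it.

We ask what regret is achievable when the load on each arm may reverse direction only $p-1$ times. The minimax regret turns out to be $\sigma\sqrt T$ times a power of $N$. The table gives the power, where $M$ is the total capacity.

| Sweeps $p$ | 2 | 3 | 4 | 5 | $p\ge3$ |
|---|---|---|---|---|---|
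| Spare plays: $M\le N/2$ | $1/2$ | $1/6$ | $1/14$ | $1/30$ | $1/(2^p-2)$ |
| Tight budget: $M\le N$, $K\ge3$ | $1/2$ | $1/4$ | $1/10$ | $1/22$ | $1/(3\cdot2^{p-2}-2)$ |

Our contributions are the following.

- **A lower bound from IEs and UEs.** The accuracy of one kind of exploration limits how much of the other kind the next sweep can afford. This gives the first row.
- **A lower bound from competition.** A valuable arm can force a cheap arm to use up two sweeps before its utility is visible through the noise. This gives the second row.
- **A matching algorithm.** DA-Cap attains both rows. With one reversal per arm, it matches the $\sqrt N$ dependence in the $O(\sigma K\sqrt{NT\log T})$ bound for PC-CapUL. With two reversals, it improves this dependence to $N^{1/4}$.

## 2. Related Work

**Shareable arms.** Wang, Xie and Lui (2022) introduced shareable finite-capacity arms and the estimation of capacities from IEs and UEs. Li, Xie and Lian (2025) studied additive noise, a movement cost and scarce capacity. They showed that IEs at a load proportional to the capacity make the sample complexity independent of the capacity. Lemma 6 below adapts their observation. Neither paper restricts how loads move.

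**Restricted action sequences.** Chen (2021) and Jia, Li and Ravi (2021) proved that a monotone action sequence has regret $\tilde\Theta(T^{3/4})$ for a unimodal Lipschitz reward. We borrow from Chen the use of a level crossing as a stopping time. Square-root schedules, and exponents that decay like $2^{-p}$, are known from batched and switch-limited bandits (Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2019). We use such a schedule after an arm's capacity has been bracketed. The second row of the table comes from several restricted load sequences sharing one budget. To our knowledge, this effect has not been studied.

**Offline allocation.** DA-Cap halves an allocation increment, as in Hochbaum (1994), and lowers a value threshold, as in Badanidiyuru and Vondrák (2014).

## 3. Model and Problem Formulation

Arm $k\in[K]$ has an unknown capacity $m_k\in\mathbb N_+$ and an unknown unit utility $\mu_k\in(c,\bar\mu]$. Here $c\ge0$ is the known movement cost. Capacity is scarce, meaning that $M:=\sum_km_k\le N$.

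In slot $t$ the learner chooses integer loads $a_{k,t}\ge0$ with $\sum_ka_{k,t}\le N$. For each arm it observes $F_k(a_{k,t})$ plus independent $\mathcal N(0,\sigma^2)$ noise, where
$$F_k(a):=\mu_k\min(a,m_k).$$
Each assigned play costs $c$. The optimal loads are the capacities, and
$$Reg(T)=\sum_{t=1}^T\sum_{k=1}^K\Big[(\mu_k-c)(m_k-a_{k,t})^++c\,(a_{k,t}-m_k)^+\Big].$$

**Definition 1** *Sweep 1 of an arm is the longest initial stretch of slots on which its load is nondecreasing. Sweep 2 is the longest following stretch on which it is nonincreasing, and so on. A $p$-sweep policy never uses more than $p$ sweeps on any arm.*

Within a sweep, the load may change adaptively any number of times. Different arms may reverse at different times.

Let $Reg_p^*(B)$ be the minimax expected regret of $p$-sweep policies over all instances with $M\le B$. As in Li, Xie and Lian (2025), the worst case includes the choice of $c$. We assume throughout that
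$$N\ge12K,\qquad \sigma\le\bar\mu\le\sigma\sqrt T/N .$$
For fixed $N$ and $\bar\mu\ge\sigma$, the last inequality only says that the horizon is long. Define
$$\alpha_p=\frac1{2^p-2}\ \ (p\ge2),\qquad \beta_2=\frac12,\qquad\beta_p=\frac1{3\cdot2^{p-2}-2}\ \ (p\ge3).$$
The letter $C$ denotes universal constants. Except when stating final bounds, we rescale so that $\sigma=1$.

## 4. Regret Lower Bounds

**Theorem 2** *We have $Reg_1^*(N/2)\ge\sigma T/C$. For every $p\ge2$,*
$$Reg_p^*(N/2)\ge\frac{\sigma\sqrt T\,N^{\alpha_p}}{Cp^3}.$$

**Remark 3** An upward sweep collects all of its IEs before any of its UEs, and a downward sweep does the opposite. The first kind of exploration is thus paid for at the accuracy left by the previous sweep.

**Theorem 4** *For every $K\ge3$ and $p\ge3$,*
$$Reg_p^*(N)\ge\frac{\sigma\sqrt T\,N^{\beta_p}}{Cp^4}.$$

**Remark 5** In the hard instances, one of three arms is valuable and has capacity close to $N$. To find it, the learner must raise all three loads. To fill it, the learner must then lower the other two. One of these ends up below its capacity before any informative UE has been collected on it.

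## 5. The DA-Cap Algorithm and Regret Upper Bounds

### 5.1. Probes and Ladders

DA-Cap takes an exponent $\beta\in\{\alpha_p,\beta_p\}$ and sets $R=7200K\sqrt T\,N^\beta$. It runs in epochs of precision $\epsilon=1,\frac12,\frac14,\dots$. The target regret per slot in an epoch is $\theta:=R\epsilon^2$.

A *probe* holds the current nominal loads for $\lceil8\epsilon^{-2}\log T\rceil$ slots. An instance of Section 3 is *consistent* if, in every completed probe, its means at the nominal loads are within that probe's $\epsilon$ of the empirical means.

The load actually played on an arm is the smaller of its nominal load and its largest consistent capacity. If no instance is consistent, the actual loads are frozen forever. From now on, "load" means nominal load.

A *ladder* between two loads probes $O(\log N)$ loads in monotone order, including both ends. Consecutive loads differ by a factor of at most two.

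**Lemma 6** *Suppose arm $k$ has been probed with precision at most $e$ at loads $a_0<\dots<a_i=r$, where $a_{j+1}\le2a_j$. Suppose each consistent instance has $m_k\ge a_0$ or $F_k(a_0)\le24e$. Then any two consistent instances, written without and with primes, satisfy*
$$\mu_k\big(\min(m_k,r)-m_k'\big)\le26e.$$

### 5.2. Algorithm Design

Each arm has a certified lower bound $l_k$ on its capacity and a reservation of $r_k$ plays. Its load stays in $[l_k,r_k]$. The numbers of unreserved and uncertified plays are
$$\Phi=N-\sum_kr_k,\qquad G=N-\sum_kl_k.$$
If $G=0$, all capacities are known and the allocation is kept forever.

The algorithm also keeps a price $\lambda$ and an increment $g$, both nonincreasing. Initially $g$ is the largest power of two not exceeding $N/(2K)$.

An arm is *waiting*, *parked*, *climbing*, *closed* or *finished*. Arms of the first three kinds are *open*. All arms start waiting, and a waiting arm always has $l_k=1$ and $r_k=g$. A waiting or parked arm *bids* if every consistent instance has $\mu_k\ge\lambda$. A bidder receives a precision tag $e_k$ and a sweep counter $j_k$.

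There are four routines.

- **Round.** If $g\ge2$ and $\Phi<2Kg$, halve $g$. Then each climbing arm in turn makes a *step*, provided $\Phi\ge g$. The step adds $g$ to $r_k$ and runs a ladder from $r_k-g$ to $r_k$. It *succeeds* if every consistent instance has $m_k>r_k-g$, and then $l_k\leftarrow r_k-g+1$. Otherwise the arm *stalls*. A stalled arm is closed in Stages 1 and 3, and parked in Stage 2.
- **Close.** Set $l_k$ and $r_k$ to the smallest and largest consistent capacities. If $j_k=p-1$, finish the arm. Otherwise it rests at $r_k$ if $j_k$ is odd, and at $l_k$ if $j_k$ is even. Whenever a closed arm has $e_k\ge\theta$, it is *refined* before anything else happens. It runs a ladder to the other end of $[l_k,r_k]$, sets $e_k\leftarrow\epsilon$ and $j_k\leftarrow j_k+1$, and is closed again.
- **Park.** Run a ladder from $r_k$ down to $l_k$. Then set $l_k$, $r_k$ and the load to the smaller of $r_k$ and the smallest consistent capacity.
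- **Finish.** Set $r_k\leftarrow l_k$ and stay at that load forever.

**Algorithm 1 (DA-Cap).** Every epoch, including those between stages, ends with a probe.

1. **Search.** In each epoch set $\lambda=\theta/N$. Test whether $\lambda g<100\epsilon$ at this moment and after every round, and end the stage as soon as this holds. Until then, do the following in each epoch.
   - Put the waiting arms at load $\lceil\epsilon/\lambda\rceil$ and probe.
   - Each bidder becomes climbing, sets $(e_k,j_k)=(\epsilon,1)$, and runs a ladder from its load up to $r_k$.
   - Run rounds until no arm is climbing.

   Let $\epsilon_0,\lambda_0,g_0$ be the values when the stage ends. If $p=2$, finish all open arms and skip the later stages.

2. **Settlement.** This stage takes place in the first epoch with $\theta\le\epsilon_0$. Call its precision $\epsilon_1$.
   - From now on, waiting arms are kept at load $g$. Probe, and make every waiting arm with empirical mean at least $31\epsilon$ climbing.
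   - Run rounds while some arm is climbing and $\lambda g\ge100\epsilon$.
   - Park the remaining climbing arms.

   If $p=3$, finish all open arms and skip Stage 3.

3. **Auction.** In each epoch with $\theta\le\epsilon_1$, repeat the following *pass* while $\lambda g\ge100\theta$.
   - Probe. Each bidder becomes climbing, sets $(e_k,j_k)=(\epsilon,3)$, and runs a ladder from $l_k$ up to $r_k$.
   - If some arm is climbing, run a round. Otherwise halve $\lambda$.

The price never falls while an arm is climbing. This keeps cheap arms from reserving plays that a more valuable arm will need. Stage 2 handles the forced descent of Remark 5. It delays the descent for as long as the regret target allows, so that the descent yields the most accurate data.

### 5.3. Regret Upper Bounds

**Theorem 7** *For $p\ge2$, DA-Cap is a $p$-sweep policy, and*
$$\mathbb E[Reg(T)]\le CpK^5\,\sigma\sqrt T\,N^{\beta}\log^2T$$
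*in each of the following cases: (i) $\beta=\beta_p$ and $M\le N$; (ii) $\beta=\alpha_p$ and $M\le N/2$.*

Combining Theorems 2, 4 and 7 gives the main result.

**Corollary 8** *For fixed $K\ge3$ and $p\ge2$, up to a factor $O(\log^2T)$,*
$$Reg_p^*(N)\asymp\sigma\sqrt T\,N^{\beta_p},\qquad Reg_p^*(N/2)\asymp\sigma\sqrt T\,N^{\alpha_p}.$$

**Remark 9** With $p=\lceil\log_2\log_2N\rceil+2$ we have $N^{\beta_p}\le2$. With $2\le p\le(1-\delta)\log_2\log_2N$ we have $N^{\alpha_p}\ge2^{(\log_2N)^\delta}$. So about $\log_2\log_2N$ reversals per arm are necessary and sufficient to remove the dependence on $N$.

## 6. Conclusion

We found the minimax cost of limiting load reversals in the capacity-scarce model, and showed that a tight budget raises its exponent. Three gaps remain. The power of $K$ and the logarithmic factors in Theorem 7 are not matched by the lower bounds. For a tight budget and $K\le2$, our theorems only place the exponent between $\alpha_p$ and $\beta_p$. We also leave open how the rate interpolates as $N-M$ grows.

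## Appendix A. Technical Proofs

### A.1. Regret Lower Bound Proof

Fix a $p$-sweep policy. Let $\mathcal F_t$ contain its random seed and the observations of the first $t$ slots. The loads of slot $t+1$ are then $\mathcal F_t$-measurable. We describe an arm by the pair (capacity, unit utility).

For an integer $1\le\rho\le\sqrt T/2$, to be chosen later, put
$$\eta=\frac1{40p},\qquad Q=\rho\sqrt T,\qquad\nu=\frac\rho{\sqrt T},\qquad c=\frac\nu2,\qquad R_0=\frac{\eta^3Q}{100},$$
$$D_j=\rho^{2^{p-j}-2},\qquad t_j=\frac{\eta^2}{(\nu D_j)^2}\qquad(0\le j\le p).$$
Then $Q\nu=\rho^2$, $D_j=\rho^2D_{j+1}^2$ and $t_p=\eta^2T$. The numbers $D_0\ge\dots\ge D_{p-1}=1$ are integers.

**Lemma 10** *Let two instances have means $F_k,F_k'$ and laws $\mathbb P,\mathbb P'$. Let $\tau\le T$ be a stopping time, and let $E\in\mathcal F_\tau$ be an event on which*
$$\sum_{t\le\tau}\sum_k\big(F_k(a_{k,t})-F_k'(a_{k,t})\big)^2\le\eta^2.$$
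*Then $|\mathbb P(E)-\mathbb P'(E)|\le\eta$.*

**Proof** Let $\tau'$ be the largest $t\le\tau$ at which the partial sum is at most $\eta^2$. This is a stopping time because the loads are predictable. On $E$ we have $\tau'=\tau$, so $E\in\mathcal F_{\tau'}$. By the divergence decomposition (Lattimore and Szepesvári, 2020, Chapter 15), the KL divergence on $\mathcal F_{\tau'}$ is half the expected partial sum at $\tau'$. It is therefore at most $\eta^2/2$, and Pinsker's inequality gives the claim. ■

**Lemma 11** *Let $i<p$ be even. Let $I$ be an instance with $M+D_i\le B$ in which arm $k$ is $(m,\nu)$ with $m\ge2D_i$. Suppose that, with probability at least $1/10$ under $I$, the first $i$ sweeps of arm $k$ contain at most $t_i$ slots with load at least $m$. Then the expected regret exceeds $R_0$ on some instance with total capacity at most $B$.*

**Proof** Suppose not. Let $Z_j=\{a\ge m\}$ for even $j$ and $Z_j=\{a\le m\}$ for odd $j$. Let $E_j$ be the event that the first $j$ sweeps of arm $k$ contain at most $t_j$ slots with load in $Z_j$.

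For $i\le j<p$, form $I_j$ from $I$ by replacing arm $k$ with
$$(m+D_j,\ \nu)\ \text{ for even }j,\qquad\Big(m-D_j,\ \frac{\nu m}{m-D_j}\Big)\ \text{ for odd }j.$$
The new unit utility is at most $2\nu\le\bar\mu$, so $I_j$ is admissible. The means under $I$ and $I_j$ agree on $Z_{j+1}$ and differ by at most $\nu D_j$ elsewhere. Under $I_j$, every load in $Z_{j+1}$ has regret at least $\nu D_j/2$. Markov's inequality gives
$$\mathbb P_{I_j}(E_{j+1}^C)\le\frac{2R_0}{\nu D_jt_{j+1}}=\frac{2R_0}{\eta^2Q}\le\eta .$$

Consider the slots that lie in the first $j$ sweeps, or lie in sweep $j+1$ and have load in $Z_{j+1}$. Sweep $j+1$ cannot enter $Z_{j+1}$ from outside, so these slots form an initial segment. Its length $\tau$ is a stopping time, and $E_j,E_{j+1}\in\mathcal F_\tau$.

On $E_j$, the two instances have different means in at most $t_j$ of these slots. Lemma 10 therefore gives $\mathbb P_I(E_j\setminus E_{j+1})\le2\eta$. Summing over $j$,
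$$\mathbb P_I(E_p)\ge\tfrac1{10}-2p\eta=\tfrac1{20}.$$
On $E_p$, at most $\eta^2T$ slots have load $m$, and every other slot has regret at least $\nu/2$. The expected regret under $I$ is at least $T\nu/80=Q/80>R_0$, a contradiction. ■

**Proof** (Theorem 2)

For $p=1$ take $\rho=\lfloor\sqrt T/2\rfloor$, and note that $D_0=1$. For $p\ge2$ take the largest integer $\rho$ with $D_0\le N/12$, so that $\rho\ge N^{\alpha_p}/8$.

Let arm 1 be $(2D_0,\nu)$ and every other arm be $(1,\nu)$. Then $M+D_0\le N/2$. The probability condition of Lemma 11 is trivial for $i=0$. The worst-case regret thus exceeds $R_0=\eta^3\rho\sqrt T/100$. ■

**Proof** (Theorem 4)

If $N<\eta^{-2}$, then $N^{\beta_p}\le\eta^{-1/2}$ and Theorem 2 suffices. Otherwise write $D=D_2$, and take the largest integer $\rho$ with
$$\rho^4D^3=\rho^{3\cdot2^{p-2}-2}\le\eta^2N .$$
Then $\rho\ge\frac12\eta^{1/2}N^{\beta_p}$. It remains to show that the expected regret cannot be at most $R_0$ on all instances. Suppose it is.

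Let $\mu=N/(QD^2)$. Since $T\ge N^2$, we have $\mu\le1$. Also $\nu/\mu=\rho^2D^2/N\le\eta^2$.

In all instances below, arms $4,\dots,K$ are $(1,\mu)$. In $J_0$, arms $1,2,3$ are $(1,\nu)$. For $i\in\{1,2,3\}$, obtain $J_i$ from $J_0$ by changing arm $i$ to $(N-K+3-8D,\ \mu)$.

*Step 1: the three loads must rise.* Let $\tau_i$ be the first slot in which arm $i$ has load at least $5D$. Put $s=\lfloor\eta^2/(5D\mu)^2\rfloor$. Under $J_i$, the event $\tau_i>s+1$ entails regret at least
$$(s+1)\cdot\frac N2\cdot\frac\mu2\ge\frac{\eta^2Q}{100}=\frac{R_0}\eta,$$
so it has probability at most $\eta$. Before slot $\tau_i$, the means under $J_0$ and $J_i$ differ by at most $5D\mu$. Lemma 10 with $\tau=s$ gives $\mathbb P_{J_0}(\tau_i>s+1)\le2\eta$.

Hence there is an $i$ for which
$$A=\{\tau_i=\max(\tau_1,\tau_2,\tau_3)\le s+1\}$$
has $\mathbb P_{J_0}(A)\ge\frac13-2\eta$. Lemma 10 with $\tau=\min(\tau_i-1,s)$ gives $\mathbb P_{J_i}(A)\ge\frac13-3\eta$.

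*Step 2: one of them must fall.* Under $J_i$, the arms of unit utility $\mu$ have total capacity $N-8D$. A slot in which the two cheap arms hold more than $9D$ plays therefore has regret at least $D\mu/2$.

Put $s'=s+1+\lceil2R_0/(\eta D\mu)\rceil$. With probability at least $1-\eta$, the cheap arms hold at most $9D$ plays in some slot of $(s+1,s']$. In that slot one of them has load below $5D$. So for one fixed cheap arm $k$, the event
$$A'=A\cap\{a_{k,t}<5D\text{ for some }t\in(s+1,s']\}$$
has $\mathbb P_{J_i}(A')\ge\frac16-2\eta$.

*Step 3: the fall comes too early.* The choices of $\rho$ and $\mu$ give
$$s'(5D\nu)^2\le\eta^2\frac{\nu^2}{\mu^2}+\frac{\eta^2}2\cdot\frac{\rho^4D^3}N+\frac{50\rho^2D^2}T\le\eta^6+\frac{\eta^4}2+\frac{50\eta^2}N\le\eta^2 .$$
In particular $s'\le t_2\le T$, so all slots used above exist.

Obtain $I$ from $J_i$ by changing arm $k$ to $(5D,\nu)$. This instance has $M+D=N-2D+1\le N$. Lemma 10 with $\tau=s'$ gives $\mathbb P_I(A')\ge\frac16-3\eta\ge\frac1{10}$.

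On $A'$, arm $k$ reaches load $5D$ and is below $5D$ in a later slot $t\le s'$. Slot $t$ lies in sweep 2 or later, and every later slot of sweep 2 also has load below $5D$. Thus the first two sweeps contain at most $s'\le t_2$ slots with load at least $5D$. Lemma 11, applied to the first two sweeps with $B=N$, gives the contradiction. ■

### A.2. Regret Upper Bound Proof

**Proof** (Lemma 6)

We may assume $m_k'<\min(m_k,r)$. The probe at $r$ gives
$$\mu_k\min(m_k,r)\le\mu_k'm_k'+2e.$$
If $m_k'<a_0$, then $\mu_k'm_k'=F_k'(a_0)\le24e$, and the claim follows. Otherwise some probed load lies in $[m_k'/2,m_k']$. Neither instance is overloaded there, so $|\mu_k-\mu_k'|\,m_k'\le4e$. The right-hand side above is then at most $\mu_km_k'+6e$. ■

The next three lemmas are deterministic. In them, $(m_k,\mu_k)_{k\in[K]}$ is any currently consistent instance, and hence was consistent at all earlier times. We write
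$$w_k=\mu_k(m_k-l_k),$$
which never increases. We begin with four facts.

First, an epoch with $\epsilon\le T^{-1/2}$ cannot be completed. Every epoch that starts therefore has
$$R\epsilon\ge3600K,\qquad\theta>\epsilon,\qquad\theta\ge R/(4T).\tag{1}$$

Second, every update keeps $l_k\le m_k$, so scarcity gives $m_k-l_k\le G$. Separating the cases $m_k\le y$ and $m_k>y$ shows that
$$F_k(y)\le\kappa y\quad\Longrightarrow\quad w_k\le\kappa\max(y,G).\tag{2}$$

Third, an arm that does not bid after a probe at load $a$ has $F_k(a)\le\lambda a+2\epsilon$. In Stage 1 this is at most $3\lambda a$. The price is divided by four between epochs, and $F_k(y)/y$ is nonincreasing. So every arm that is open at the start of a Stage 1 epoch satisfies
$$F_k(y)\le12\lambda y\qquad\text{for all }y\ge\lceil\epsilon/\lambda\rceil.\tag{3}$$
In the first epoch, (3) holds because $\lambda=R/N\ge\bar\mu$.

Fourth, the ratio $\lambda g/\epsilon$ starts above 100, and it at most halves between consecutive tests in Stage 1. Waiting loads in that stage are thus at most $g$. The stopping rules of Stages 1 and 2 give
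$$50\epsilon_0\le\lambda_0g_0<100\epsilon_0,\qquad g_0<\frac{100N}{R\epsilon_0},\qquad\frac{\epsilon_0}4<R\epsilon_1^2\le\epsilon_0,\tag{4}$$
and $\lambda_0g\ge50\epsilon_1$ at the end of Stage 2.

**Lemma 12**

*(a) After every call of Close on arm $k$, we have $m_k\le r_k$ and $w_k\le26e_k$. The call does not increase $r_k$.*

*(b) At all times $\Phi\ge0$ and $G\le6Kg$. Every round contains a step. In a round that starts with $g\ge2$, every climbing arm makes a step.*

**Proof** (a) When an arm stalls, some consistent instance has equal means at $r_k-g$ and $r_k$. Hence every consistent instance has
$$F_k(r_k)-F_k(r_k-g)\le4\epsilon.\tag{5}$$
In Stages 1 and 3, the bid gives $\mu_kg\ge\lambda g\ge50\epsilon$. So (5) forces $m_k<r_k$.

The loads probed since the bid satisfy the spacing condition of Lemma 6, with precision at most $e_k$. In Stage 3 they start at a certified lower bound. In Stage 1 they start at $a_0=\lceil\epsilon/\lambda\rceil$. Either $a_0=1$, or $a_0\le2\epsilon/\lambda$ and (3) gives $F_k(a_0)\le24\epsilon$. Lemma 6 applies in all cases, and it also applies to every refinement. This proves (a).

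(b) We first show that closed arms have $r_k-l_k<g$ at the start of every round. Suppose arm $k$ bid at price $\lambda'$ in an epoch of precision $\epsilon'$. Applying (a) to an instance attaining the largest consistent capacity gives $r_k-l_k\le26e_k/\lambda'$. We bound $e_k/\lambda'$ in each stage.

- In Stage 1, $e_k/\lambda'\le N/(R\epsilon')\le\epsilon/\lambda\le g/100$.
- In Stage 2, $\epsilon'\ge\epsilon_0\ge\theta$, so the arm has been refined and $e_k\le\sqrt{\epsilon'/R}$. Since $\lambda'=R\epsilon'^2/N$, (4) gives $e_k/\lambda'\le\sqrt{\epsilon_0/R}/\lambda_0\le2\epsilon_1/\lambda_0\le g/50$.
- In Stage 3, $e_k/\lambda'<\theta/\lambda\le g/100$.

Next we show by induction that between rounds, every open arm has $r_k-l_k<g$, and that $g=1$ or $\Phi\ge Kg$. Both statements hold initially, and only steps increase reservations.

Suppose a round starts with $g\ge2$. After the possible halving, $\Phi\ge2Kg$. So every climbing arm makes a step, and afterwards $\Phi\ge Kg$. Each arm still climbing has $r_k-l_k=g-1$. Suppose instead that a round starts with $g=1$. Then $r_k=l_k$ for all arms, so $\Phi=G\ge1$ and some arm makes a step. A successful step leaves $r_k=l_k$. This completes the induction.

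Initially $G\le N<4Kg$. Just before a halving, $G=\Phi+\sum_k(r_k-l_k)<3Kg$. Since $G$ never increases, $G\le6Kg$ always holds. ■

**Lemma 13** *Every open arm satisfies:*

*(a) $w_k\le7200K\epsilon_0$ at the end of Stage 1;*

*(b) $w_k\le7200K\epsilon_1$ at the end of Stage 2;*

*(c) $w_k\le CK^2\theta$ at the end of each epoch of Stage 3.*

**Proof** (a) By (3), $F_k(g_0)\le12\lambda_0g_0$. Then (2), Lemma 12(b) and (4) give $w_k\le72K\lambda_0g_0\le7200K\epsilon_0$.

(b) An arm that keeps waiting has $F_k(g_0)\le32\epsilon_1$, so (2) gives $w_k\le192K\epsilon_1$.

Now consider a parked arm, and let $r\ge g_0$ be its reservation just before parking. Lemma 6 gives
$$F_k(r)-\mu_kl_k\le26\epsilon_1.\tag{6}$$
There are three cases.

- If $m_k\le r$, then (6) says that $w_k\le26\epsilon_1$.
- If $m_k>r$ and the arm stalled, then (5) gives $\mu_kg\le4\epsilon_1$ at that time. So $w_k\le\mu_kG\le24K\epsilon_1$.
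- If $m_k>r$ and the arm did not stall, the rounds stopped with $\lambda_0g<100\epsilon_1$. Since $m_k>g_0$, (3) gives $\mu_k\le12\lambda_0$. So $w_k\le12\lambda_0G\le7200K\epsilon_1$.

For use in (c), note that every parked arm has $F_k(r)\ge30\epsilon_1$. If it began climbing in Stage 2, this follows from the admission test. Otherwise Stage 1 ended just after a round that halved $g$, and the arm's step succeeded in that round. Then $F_k(r)\ge\lambda_0g_0\ge50\epsilon_0$. In both cases (6) yields
$$\mu_kl_k\ge4\epsilon_1.\tag{7}$$

(c) We claim that between passes, waiting and parked arms have $w_k\le144K\lambda g$. Before the first pass, this follows from (b) and $\lambda_0g\ge50\epsilon_1$.

A waiting arm that does not bid has $F_k(g)\le2\lambda g$. A parked arm that does not bid has $\mu_kl_k\le\lambda l_k+2\epsilon$, and hence $\mu_k\le2\lambda$ by (7). In either case $w_k\le12K\lambda g$. The rest of the pass halves $\lambda g$ at most once, which proves the claim.

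Consider a climbing arm that bid when the increment was $g'$ and its lower bound was $l'$. The price has not changed since, and the claim gives $\mu_k(m_k-l')\le144K\lambda g'$.

By Lemma 12(b), the arm makes a step in every round that halves $g$. So until it has made two successful steps, $g\ge g'/4$ and $w_k\le576K\lambda g$. After two successful steps, $m_k-l'\ge g'/2$. Then $\mu_k\le288K\lambda$, and
$$w_k\le288K\lambda G\le CK^2\lambda g.$$
Each epoch ends with $\lambda g<100\theta$, and (c) follows. ■

**Lemma 14** *In both cases of Theorem 7, every finished arm has $w_k\le R/T$, provided the true instance is consistent.*

**Proof** Put $x=RN\mu_k$ and $z=Rw_k$. We first show that
$$z\le7200K\,x^\gamma\quad\text{for some }\gamma\le\tfrac12\text{ with }\frac\gamma{1-\gamma}\le2\beta.\tag{8}$$
A refinement happens when $R\epsilon^2\le e_k$, so it replaces $Re_k$ by at most $\sqrt{Re_k}$. An arm can finish in four ways.

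*The arm was closed in Stage 1.* Its bid gives $\mu_k\ge R\epsilon^2/N$, so its first tag satisfies $Re_k\le x^{1/2}$. It finishes after $p-2$ refinements. By Lemma 12(a), $z\le26x^\gamma$ with $\gamma=2^{1-p}$. Here $\gamma/(1-\gamma)=2\alpha_p\le2\beta$.

In case (ii) this is the only way to finish. Indeed, $G\ge N-M\ge N/2$ gives $g\ge N/(12K)$. By (1), $\lambda g/\epsilon=R\epsilon g/N\ge300$, so Stage 1 never ends. In the remaining three situations we may therefore take $\beta=\beta_p$.

*The arm was open after Stage 1, and $p=2$.* By Lemma 12(b) and (4),
$$z\le R\mu_kG\le\frac{600Kx}{R\epsilon_0}.\tag{9}$$
Lemma 13(a) gives $z\le7200KR\epsilon_0$. Multiplying the two bounds gives (8) with $\gamma=1/2$.

*The arm was open after Stage 2, and $p=3$.* Inequality (9) still holds. Lemma 13(b) and (4) give $z^2\le(7200K)^2R\epsilon_0$. Multiplying gives (8) with $\gamma=1/3$.

*The arm was closed in Stage 3.* At its bid, $\mu_k\ge\lambda\ge100\theta/g_0$. By (4), $x\ge(R\epsilon)^2R\epsilon_0$. Moreover $R\epsilon_0\ge(R\epsilon_1)^2\ge(R\epsilon)^4$. So its first tag satisfies $Re_k\le x^{1/6}$. It finishes after $p-4$ refinements, with $z\le26x^\gamma$ and $\gamma=2^{3-p}/3$. Here $\gamma/(1-\gamma)=2\beta_p$.

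This proves (8). If $m_k=l_k$, there is nothing more to show. Otherwise $m_k-l_k\ge1$, so $x\le Nz$. Substituting into (8) and solving for $z$,
$$z\le(7200K)^2N^{2\beta}=R^2/T .$$
■

**Proof** (Theorem 7)

*Feasibility.* Loads never exceed reservations, and $\Phi\ge0$. So the budget is respected.

*Number of sweeps.* Consider the nominal loads first.

- An arm closed in Stage 1 has only risen before closing.
- A parked arm has risen, descended its parking ladder, and risen to $l_k$. Its climb in Stage 3 continues that third sweep.
- An arm that keeps waiting in Stage 2 has risen to $g_0$ and then descends with $g$. On bidding, it descends to 1 and climbs in its third sweep.

The move after Close and the following refinement together form one further sweep. When $j_k=p-1$, the final move to $l_k$ is sweep $p$. Open arms finished after Stage 1 or Stage 2 use at most two or three sweeps, respectively.

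The actual load is the minimum of the nominal load and a nonincreasing sequence. Over a nominal rise and the following descent, this minimum also rises and then descends. A rise in sweep $p$ ends at $l_k$ and is not affected by the minimum. Freezing the loads adds no reversal. Hence the actual loads always have at most $p$ sweeps.

*The good event.* There are at most $T$ probes. In each, the average noise of a given arm exceeds $\epsilon$ in absolute value with probability at most $2T^{-4}$. The regret per slot is at most $2N\bar\mu\le2\sqrt T$, so such failures contribute $O(1)$ to the expected regret.

Suppose no failure occurs. While the true instance is consistent, each actual load has the same true mean as its nominal load. By induction over probes, the true instance is always consistent.

*Regret per slot.* Let $\omega_k$ be the supremum of $w_k$ over consistent instances, and let $h_k$ be the largest consistent capacity. The actual load lies in $[l_k,h_k]$. Underloading costs at most $\omega_k$. Overloading costs at most $c(h_k-l_k)\le\omega_k$, because every instance has $\mu_k>c$.

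At the end of an epoch we have $\omega_k\le CK^2\theta$ for every arm, for the following reasons.

- Closed arms have $e_k<\theta$, and Lemma 12(a) applies.
- Finished arms have $\omega_k\le4\theta$, by Lemma 14 and (1).
- If Stage 1 is still running, the open arms did not bid. So $w_k\le F_k(N)\le3\lambda N=3\theta$.
- If Stage 1 has ended and Stage 2 has not occurred, then $\theta>\epsilon_0$, and Lemma 13(a) covers the open arms.
- If Stage 2 has ended and Stage 3 has not begun, then $\theta>\epsilon_1$, and Lemma 13(b) covers them.
- In Stage 3, Lemma 13(c) covers them.

The quantity $\omega_k$ never increases, and $\theta$ is divided by four between epochs. Initially $\omega_k\le N\bar\mu\le R=\theta$. Hence every slot has regret $O(K^3\theta)$, and every probe has regret $O(K^3R\log T)$. Once $G=0$, the regret is zero.

*Number of probes.* There are $O(\log T)$ epochs. In Stage 3, the price starts at most at $R/N$ and is halved only while $\lambda\ge100\theta/g\ge25R/(TN)$. So it is halved $O(\log T)$ times.

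Each arm has at most two climbs and stalls at most twice. Fix a value of $g$. Within a climb, every successful step at this value, except the first, lowers $G$ by $g$. Since $G\le6Kg$, there are $O(K)$ steps for each value of $g$. This gives $O(K\log N)$ steps in total, and at most that many rounds.

A step takes two probes, except that the first step of a formerly parked arm may take $O(\log N)$. Each arm also runs $O(p)$ other ladders, and each pass adds one probe. Since $N\le\sqrt T$, there are $O(pK\log T)$ probes in all.

Combining these bounds,
$$\mathbb E[Reg(T)]=O\big(pK^4R\log^2T\big)=O\big(pK^5\sqrt T\,N^\beta\log^2T\big).$$
Restoring the scale $\sigma$ proves the theorem. ■
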